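# Limits of bi-directional causal inference with invalid instrumental variables under proportional heteroscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Duan and Li (2024) identify the causal effects between two confounded traits from a plurality rule in one direction and covariance heterogeneity in the other. They use two moments of the data, although their model restricts the whole distribution. We ask whether the rest of the distribution can replace either condition. The question arises when the instruments change the two error variances proportionally, or leave one of them unchanged.

Suppose that the disturbances contain a Gaussian component and that any confounding which interacts with the errors is bounded. If the errors are also bounded, we show that the reverse effect is not identified. If they are independent and centered given a latent variable, and the model bounds a moment of order $\alpha>2$, then at every such distribution honest confidence intervals have length at least $n^{-2/(\alpha+2)}$, up to a logarithmic factor. This exponent cannot be improved. We construct a distribution with no valid instrument and no covariance heterogeneity at which an honest confidence set attains it for both effects. For smooth positive densities with four moments, we also find the semiparametric information bound of the model.

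## 1 Introduction

### 1.1 Motivation

Two traits may influence each other while sharing unmeasured causes, and the instrumental variables (IVs) used to study them may act directly on both. Li, Duan and Li (2024), henceforth LDL, treat these difficulties together. They obtain one effect from a plurality rule (Guo et al., 2018) and the other from a covariance heterogeneity (CH) condition. Their PCH method gives root-$n$ confidence intervals.

The error model of LDL is unusual. Each error has mean zero given the instruments, the confounder *and the other error*, and the confounder is fully independent of the instruments. These are infinitely many restrictions. Apart from the conditional means, PCH uses only one consequence of them: the covariance of the two disturbances does not depend on the instruments. The unused restrictions might therefore make the plurality rule or the CH condition unnecessary for non-Gaussian data. This paper measures how much information they carry.

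### 1.2 Prior works

Identification by heteroscedasticity was developed by Rigobon (2003) and Lewbel (2012), and brought to Mendelian randomization by Tchetgen Tchetgen et al. (2021). Rothenhäusler et al. (2015) treat cyclic networks, and Zou et al. (2026) treat acyclic networks with hidden confounding. It is well known that covariances do not identify a cyclic system when the variances change proportionally. Bacchiocchi et al. (2024) describe the resulting identified sets. These negative results concern second moments, so they do not settle what a non-Gaussian distribution reveals.

In related models, non-Gaussianity does restore identification. Lewbel et al. (2024) and Tramontano et al. (2024) allow confounding and impose independence restrictions on the errors. Without confounding, Ribot et al. (2025) show that pairwise mean independence is generically enough, and Mesters et al. (2026) use mean independence for causal discovery. Mo and Zhao (2026) identify bi-directional effects by assuming that the direct genetic effects are independent and non-Gaussian. To our knowledge, no lower bound valid throughout a non-Gaussian class is available for the model of LDL.

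Our positive result draws its information from the tails. In this respect it resembles irregular identification (Khan and Tamer, 2010) and heavy-tailed causal discovery (Gnecco et al., 2021).

### 1.3 Our contributions

First, we prove lower bounds under proportional heteroscedasticity. They require a Gaussian component in the disturbances and a bound on the confounding that interacts with the errors. With bounded errors, the reverse effect is not identified. With errors that are independent and centered given a latent variable, honest intervals have length at least $n^{-2/(\alpha+2)}(\log n)^{-1/2}$ under $\alpha>2$ moments. Under an exponential moment, the length is at least of order $(\log n)^{-5/2}$. These bounds hold at each distribution in the class, not only at a least favorable one.

Second, we show that the exponent $2/(\alpha+2)$ is attained within the same class. In our example both conditions of LDL fail in both directions. The unused restrictions can thus identify both effects, and with four moments the best rate they give in this class is $n^{-1/3}$, up to logarithms.

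Third, for smooth positive densities with four moments, we show that the unused restrictions add no Fisher information. This result allows unbounded confounding and needs no Gaussian component. It also limits how far the variance of PCH can be reduced when the conditions of LDL hold.

### 1.4 Organization

Section 2 gives the model, Section 3 treats identification, and Section 4 treats inference. Section 5 is a discussion. All proofs are in the supplementary material that follows it.

We write $\|\cdot\|$ for the Euclidean norm and $E(F;A)$ for $E(F1_A)$. The squared Hellinger distance is $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The constants $c,C>0$ may depend on the true model and may change from line to line.

## 2 Model set-up

We observe $n$ independent copies of $(X,Y,Z)$. The vector $Z$ of candidate IVs is centered, has nonsingular covariance, and takes finitely many values, as genotypes do. The model of LDL is

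$$
X=\beta_1Y+\pi_1^{\mathrm T}Z+R_1,\qquad Y=\beta_2X+\pi_2^{\mathrm T}Z+R_2,\qquad R=\xi(U)+e. \tag{1}
$$

Here $\beta_1=\beta_{Y\to X}$ is the reverse effect and $\beta_2=\beta_{X\to Y}$. We impose their equilibrium condition $\max(|\beta_1|,|\beta_2|)<1$. The confounder $U$ is independent of $Z$, $E\xi(U)=0$, and $E\|R\|^2<\infty$.

Call $e=(e_1,e_2)$ *balanced* given a $\sigma$-field $\mathcal F$ if

$$E(e_1\mid e_2,\mathcal F)=E(e_2\mid e_1,\mathcal F)=0.$$

Model (1) requires $e$ to be balanced given $(Z,U)$. We call a random vector *admissible* if its conditional laws given $Z$ can be produced in the form $\xi(U)+e$ under these conditions. An admissible $R$ satisfies

$$E(R\mid Z)=0,\qquad E(R_1R_2\mid Z)\ \text{is constant}. \tag{2}$$

Consider other effects $(\beta_1',\beta_2')$. Up to scale factors and functions of $Z$, their disturbances are $R_1+g_1R_2$ and $R_2+g_2R_1$, where

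$$g_1=\frac{\beta_1-\beta_1'}{1-\beta_1'\beta_2},\qquad g_2=\frac{\beta_2-\beta_2'}{1-\beta_1\beta_2'}. \tag{3}$$

These satisfy (2) exactly when $g_1\operatorname{var}(R_2\mid Z)+g_2\operatorname{var}(R_1\mid Z)$ is constant. Hence, as in Rigobon (2003), covariances identify $\beta_1$ without any valid IV unless the following holds.

**Assumption 1.** For some $\kappa\in\mathbb R$, $\operatorname{var}(R_2\mid Z)-\kappa\operatorname{var}(R_1\mid Z)$ is constant.

If $\kappa=0$, the CH condition for $Y\to X$, namely $E(R_2^2Z)\ne0$, fails. If $\kappa\neq0$, CH may hold, and LDL complete the identification with the plurality rule. Assumption 1 is automatic when the variances depend on one binary variant and $\operatorname{var}(R_1\mid Z)$ is not constant.

Under Assumption 1, (2) holds for $G_\delta R=(R_1+\delta R_2,\ R_2-\kappa\delta R_1)$ for every $\delta$. After its coordinates are rescaled, this vector is the disturbance belonging to the parameters

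$$
\begin{aligned}
\beta_1(\delta)&=\frac{\beta_1-\delta}{1-\delta\beta_2},&\qquad \pi_1(\delta)&=\frac{\pi_1+\delta\pi_2}{1-\delta\beta_2},\\
\beta_2(\delta)&=\frac{\beta_2+\kappa\delta}{1+\kappa\delta\beta_1},& \pi_2(\delta)&=\frac{\pi_2-\kappa\delta\pi_1}{1+\kappa\delta\beta_1}.
\end{aligned}\tag{4}
$$

The question is whether $G_\delta R$ is admissible, or close to an admissible vector.

## 3 Identification of causal effects and directions

We consider true distributions of the following form.

**Assumption 2.** The disturbance can be written as $R=\xi+\varepsilon+N+\xi^\circ$, where:

- $\xi=\xi(U)$ is bounded and centered, and $U$ is independent of $Z$;
- $\varepsilon$ is balanced given $(Z,U)$;
- $N\sim N(0,\sigma^2I_2)$ with $\sigma>0$, and $\xi^\circ$ is centered;
- $N$, $\xi^\circ$ and $(Z,U,\varepsilon)$ are mutually independent.

The Gaussian component may be arbitrarily small, and may come from either the confounder or the errors. The law of $\xi^\circ$ is otherwise unrestricted. Only the confounding that interacts with the errors must be bounded.

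**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\varepsilon$ is bounded. For all sufficiently small $|\delta|$, the law of $(X,Y,Z)$ is also generated by model (1) with the parameters (4).*

Theorem 1 has no exceptional set: neither skewness nor any other non-Gaussian feature of the errors restores identification. Since $\beta_1(\delta)\neq\beta_1$ for $\delta\ne0$, a system with no effect of $Y$ on $X$ has exactly the same law as one with such an effect.

The main step of the proof, Lemma 2, converts a bounded confounder that is nearly independent of $Z$ into one that is exactly independent. Its only equality requirement is (2).

The next example shows that the bound on $\varepsilon$ cannot be removed.

**Example 1.** Fix $\alpha>2$ and $0<b_0<1$. Put $\vartheta=(1-b_0)/3$ and $\rho=4/\vartheta$. Let $W$ take the value $\rho^k$, $k\geq1$, with probability proportional to $k^{-2}\rho^{-k\alpha}$. Let $Z,s_1,s_2$ be uniform signs and let $N\sim N(0,I_2)$, with all these variables independent. Set $R=\varepsilon+N$, where

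$$\varepsilon=W(s_1,s_2)\ \text{ if } Z=1,\qquad \varepsilon\sim N\{0,E(W^2)I_2\}\ \text{ if } Z=-1,$$

and $\varepsilon$ is independent of $N$. Take any $\pi_1,\pi_2\ne0$.

Here $E\|R\|^\alpha<\infty$. The only IV is invalid for both directions, and $\operatorname{cov}(R\mid Z)$ is constant. Nevertheless, Theorem 3 implies that true effects near zero are both identified among models with $\alpha$ moments and $|\beta_k|\le b_0$.

## 4 Limits of inference

Honest inference about means requires a uniform moment bound (Bahadur and Savage, 1956). Fix the law of $Z$, and fix $\alpha>2$, $b_0<1$ and $C_0$. Let $\mathcal M$ consist of all models (1) with

$$\max(|\beta_1|,|\beta_2|)\le b_0,\qquad E\|R\|^\alpha\le C_0.$$

A model is *interior* if both inequalities are strict. We use the same letter for a model and for its observed law. An interval $\mathrm{CI}_n$ is *honest* at level $1-\tau$ if

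$$\liminf_{n\to\infty}\inf_{Q\in\mathcal M}Q^n\{\beta_1(Q)\in\mathrm{CI}_n\}\ge1-\tau.$$

### 4.1 Lower bound

**Assumption 3.** For some latent variable $W$, which may depend on $Z$, the coordinates of $\varepsilon$ are independent and centered given $(Z,U,W)$.

This covers errors of any shape that are independent given $(Z,U)$. It also covers dependent errors whose conditional law is unchanged by a sign change of either coordinate. Gaussian errors with random variances are a special case.

**Theorem 2.** *Let $P$ satisfy Assumptions 1–3. There are $c,C>0$ such that, whenever $K\ge C$ and $0<|\delta|\le c/K$, some model $Q$ of the form (1) has the parameters (4) and satisfies*

$$d_H^2(P,Q)\le C\delta^2\,E\Big\{\|\varepsilon\|^2;\ \|\varepsilon\|^2>\frac{c}{K|\delta|}\Big\}+Ce^{-K^2/2}. \tag{5}$$

*If $E_P\|R\|^\alpha<\infty$, then $E_Q\|R\|^\alpha\to E_P\|R\|^\alpha$ as $K\to\infty$.*

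Thus only errors larger than about $|\delta|^{-1/2}$ help to detect a change of size $\delta$. Informally, errors of size $T$ create a conditional mean of order $\delta T^2$ in the transformed disturbance. A bounded confounder can absorb this mean as long as it stays bounded.

**Corollary 1.** *Let $P$ be an interior model satisfying Assumptions 1–3, and put*

$$r_n=n^{-2/(\alpha+2)}(\log n)^{-1/2}.$$

*There are $Q_n\in\mathcal M$ such that $|\beta_1(Q_n)-\beta_1(P)|\ge r_n$ for large $n$ and the total variation distance between $P^n$ and $Q_n^n$ tends to zero. Every honest interval satisfies*

$$\liminf_{n\to\infty}P^n\{\operatorname{length}(\mathrm{CI}_n)\ge r_n\}\ge1-2\tau .$$

*If $Ee^{t\|\varepsilon\|}<\infty$ for some $t>0$, the same statements hold with $r_n=c(\log n)^{-5/2}$.*

The bound persists when either condition of LDL is kept without the other. If $P$ satisfies CH, so does $Q_n$ for large $n$, because the conditional second moments converge. If $\kappa=0$, then (4) changes neither $(\beta_2,\pi_2)$ nor the regression of $(X,Y)$ on $Z$. The bound then holds even when the valid IVs for $X\to Y$ form a plurality and are known.

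### 4.2 Attainment of the lower bound

We invert a distribution-free confidence band, in the manner of Donoho (1988). Let $\mathcal A$ consist of the events $\{Z=z,\ (X,Y)\in A\}$, where $A$ is an intersection of at most three open or closed half-planes. Let $P_n$ be the empirical law, and define

$$d_{\mathcal A}(P,Q)=\sup_{A\in\mathcal A}\big|P(A)^{1/2}-Q(A)^{1/2}\big|.$$

The class $\mathcal A$ has finite Vapnik–Chervonenkis dimension. By the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), there is a constant $C_1$ such that, for every $P$,

$$d_{\mathcal A}(P_n,P)\le h_n=C_1(\log n/n)^{1/2}$$

with probability at least $1-1/n$. Therefore

$$\widehat{\mathcal C}_n=\big\{(\beta_1(Q),\beta_2(Q)):\ Q\in\mathcal M,\ d_{\mathcal A}(P_n,Q)\le h_n\big\}$$

has coverage at least $1-1/n$ throughout $\mathcal M$. It does not use Assumptions 1–3.

**Theorem 3.** *Let $P$ be the model of Example 1, with $(\beta_1,\beta_2)$ in a fixed, sufficiently small neighborhood of zero, and let $C_0>E_P\|R\|^\alpha$. For all large $n$, with probability at least $1-1/n$,*

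$$\operatorname{diam}(\widehat{\mathcal C}_n)\le C\,n^{-2/(\alpha+2)}(\log n)^3 .$$

Example 1 satisfies Assumptions 1–3, so the exponent in Corollary 1 is the best possible. The neighborhood includes all four causal structures: no effect, either single direction, and feedback.

### 4.3 Information bound

We now replace Assumptions 2 and 3 by smoothness.

**Assumption 4.** Given $(Z,U)$, the vector $e$ has a positive continuous density. Moreover $E\|R\|^4<\infty$, and the density $p_z$ of $R$ given $Z=z$ is continuously differentiable with $\int(1+\|r\|^2)\|\nabla p_z\|^2/p_z<\infty$.

Let $\theta=(\beta_1,\beta_2,\pi_1,\pi_2,\gamma)$, where $\gamma=E(R_1R_2)$. Specified entries of $\pi_1,\pi_2$ may be fixed at zero and omitted from $\theta$. Regarding $R$ as a function of $\theta$ and the data, define

$$\psi=(R_1,\,R_2,\,R_1R_2-\gamma)^{\mathrm T},\qquad \Gamma=E(\partial\psi/\partial\theta^{\mathrm T}\mid Z),\qquad \Omega=\operatorname{var}(\psi\mid Z).$$

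Then $\mathcal I=E(\Gamma^{\mathrm T}\Omega^{-1}\Gamma)$ is the information of Chamberlain (1987) for the restrictions (2) alone.

**Theorem 4.** *Suppose that Assumption 4 holds. For every direction $v$ and every $\eta>0$, model (1) contains a path with parameters $\theta+tv$ that is differentiable in quadratic mean and has Fisher information at most $v^{\mathrm T}\mathcal Iv+\eta$. Consequently:*

*(i) if $\mathcal I$ is nonsingular, every regular estimator of $\theta$ has asymptotic covariance at least $\mathcal I^{-1}$;*

*(ii) if $P$ is interior and satisfies Assumption 1, the conclusion of Corollary 1 about interval length holds with $r_n=An^{-1/2}$, for every fixed $A$.*

When the valid IVs are known and (2) identifies $\theta$, the covariance in (i) is that of the optimally weighted moment estimator based on (2). No regular use of higher moments improves on it.

## 5 Discussion

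We have shown that the restrictions left unused by PCH can identify a bi-directional system. Under Assumptions 1–3, however, they do so only through large errors, and lighter tails make the lower bound stronger. Root-$n$ inference in this class needs additional structure, such as the pair of conditions used by LDL.

Three questions remain. Our bounds differ by a power of $\log n$. Theorem 3 gives attainment at particular distributions, and the rate can be much slower elsewhere. Finally, we have not determined the best rate when the interacting confounder is unbounded or Assumption 3 fails. In those cases Theorem 4 excludes root-$n$ inference for smooth densities.

## Supplementary material

We use three consequences of the tower property.

- Balance given a $\sigma$-field implies balance given any smaller one.
- A sum of conditionally independent balanced vectors is balanced.
- A vector is balanced if its coordinates are independent and centered, or if its law is unchanged by a sign change of either coordinate.

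Admissibility is preserved by rescaling the coordinates, and by adding an independent centered vector, which joins the confounder.

### S1 Two lemmas

The first lemma is an explicit martingale coupling of the kind studied by Strassen (1965).

**Lemma 1.** *Let $N\sim N(0,s^2I_2)$. For each $M>0$ there is $w\in(0,1)$ with the following property. If $\nu$ is a product of two centered laws on $[-M,M]$ and $0\le w'\le w$, then $N$ can be realized as $J+e$, where $J\sim(1-w')\delta_0+w'\nu$ and $e$ is balanced given $J$. If $M=s\sqrt{2/\pi}$, this also holds for $w'=1$.*

*Proof.* Draw $J\sim\nu$, and then conditionally independent signs $s_k$ with means $J_k/M$. Marginally, these signs are independent and uniform. Draw independent $V_1,V_2\ge0$ with mean $M$. Given $J$, the variables $s_kV_k-J_k$ are independent and centered. Half-normal $V_k$ give the last assertion.

If $V_k$ is uniform on $[0,2M]$, then $(s_1V_1,s_2V_2)$ is uniform on $[-2M,2M]^2$. Choose $w$ so that the density of $N$ is at least $w$ times this uniform density. Use the construction with probability $w'$. The remaining part of the Gaussian law is unchanged by sign changes, and on that part we put $J=0$. ∎

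**Lemma 2.** *For each $L$ there is $\eta_0>0$ with the following property. Let $S\in[-L,L]^2$, let $e$ be balanced given $(Z,S)$, and let $N\sim N(0,I_2)$ be independent of $(Z,S,e)$. Suppose that $S$ satisfies (2), and that $E(\|S-S^*\|\mid Z)\le\eta_0$ for some $S^*$ independent of $Z$. Then $S+e+N$ is admissible.*

*Proof.* Split $N$ into three independent $N(0,I_2/3)$ vectors, and put $S^0=S$. At step $i$, use Lemma 1 and fresh randomness to realize the $i$th vector as $J^i+e^i$. The choice of $(\nu,w')$ will depend only on $(Z,S^{i-1})$. Put $S^i=S^{i-1}+J^i$.

Each Gaussian vector has the same law whatever the past, so the law of the sum is unchanged. Given $(Z,S,J^1,J^2,J^3)$, the vectors $e,e^1,e^2,e^3$ are independent and balanced. It therefore suffices to make $S^3$ independent of $Z$. Every $S^i$ satisfies (2), because $J^i$ and $J^i_1J^i_2$ have mean zero given the past.

*Step 1.* Let $\ell=\sqrt{2/(3\pi)}$. Round the coordinates of $S$, independently and without bias, to neighboring multiples of $\ell$. The last assertion of Lemma 1 allows this. The probability of reaching a given grid point is a $\sqrt2/\ell$-Lipschitz function of $S$. Hence the laws $q_z$ of $S^1$ given $Z=z$ satisfy

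$$|q_z(x)-q_{z'}(x)|\le3\eta_0/\ell .$$

*Step 2.* Let $M\ge6(L+\ell)$ be a multiple of $\ell$, and let $\mathcal G=\ell\mathbb Z\cap[-M,M]$. The average $m$ of $y^2$ over $\mathcal G$ is at least $M^2/3$. Take $w$ from Lemma 1 for jumps of size $2M$. With probability $w$, move $S^1=x$ to a point $y\in\mathcal G^2$ drawn with probability

$$|\mathcal G|^{-2}(1+x_1y_1/m)(1+x_2y_2/m).$$

Each factor in parentheses is at least $1/2$, and the $y_k$ are independent with means $x_k$. By (2), the average $r(y)$ of this probability under $q_z$ does not depend on $z$. So $S^2$ has conditional law $\bar q_z=(1-w)q_z+wr$ on $\mathcal G^2$, with $r\ge(4|\mathcal G|^2)^{-1}$.

Set $\eta_0=\ell w^2/(12|\mathcal G|^2)$ and $q_*=\min_z\bar q_z$. Then $\bar q_z-q_*\le w\bar q_z$.

*Step 3.* Given $Z=z$ and $S^2=x$, with probability $1-q_*(x)/\bar q_z(x)\le w$, round both coordinates to $\pm M$, independently and without bias. The mass that is not rounded is $q_*$ for every $z$. The corner $(s_1M,s_2M)$ receives

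$$\frac14\sum_x\{\bar q_z(x)-q_*(x)\}(1+s_1x_1/M)(1+s_2x_2/M),$$

which by (2) does not depend on $z$. Hence $S^3$ is independent of $Z$. ∎

### S2 Proof of Theorem 1

Rescale $R$ so that $\sigma^2=6$. For small $\delta$, the covariance of $G_\delta N$ is at least $3I_2$. Thus $G_\delta(N+\xi^\circ)$ is the sum of three independent standard Gaussian vectors $N',N'',N'''$ and an independent centered remainder. The remainder can be added at the end. Here and in Section S3, it suffices to treat

$$G_\delta\xi+G_\delta\varepsilon+N'+N''+N'''. \tag{6}$$

Let $\delta\neq0$ and $D=G_\delta\varepsilon-\varepsilon$. Then $|D_k|\le t$, where $t=C|\delta|\le1$. The standard normal density $\phi$ satisfies

$$\phi(x-D_k)\ge\phi(|x|+t).$$

The right side is symmetric and has mass $1-w$, where $w=\operatorname{pr}(|N'_1|\le t)\in[t/3,t]$.

Generate the two variables $D_k+N_k'$ separately, using independent Bernoulli$(w)$ variables $I_1,I_2$. If $I_k=0$, draw from $\phi(|x|+t)/(1-w)$. If $I_k=1$, draw from the normalized remainder, whose mean is $D_k/w\in[-3,3]$. Put

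$$S=G_\delta\xi+1\{I\ne0\}\big\{\varepsilon+(I_1D_1,I_2D_2)/w\big\},\qquad e=G_\delta(\xi+\varepsilon)+N'-S .$$

On $\{I=0\}$, the vector $e$ is $\varepsilon$ plus independent symmetric noise, so it is balanced given $(Z,U,I)$. On $\{I\ne0\}$, its coordinates are independent and centered given $(Z,U,I,\varepsilon)$. Thus $e$ is balanced given $(Z,S)$.

It follows that $S$ has the same mean and cross moment given $Z$ as $S+e$. By Assumption 1, $S$ satisfies (2). It is bounded uniformly in $\delta$, and $E(\|S-G_\delta\xi\|\mid Z)=O(\delta)$. Lemma 2 shows that (6) is admissible for small $\delta$. ∎

### S3 Proofs of Theorem 2 and Corollary 1

Write $\delta_1=\delta$, $\delta_2=-\kappa\delta$ and $\bar\delta=\max(|\delta_1|,|\delta_2|)$. Put $T=(2K\bar\delta)^{-1/2}$, and take $c$ small enough that $T\ge1$.

*Step 1: two-point errors.* Every centered law $\nu$ on $\mathbb R$ is a mixture of centered laws on at most two points (Kallenberg, 2002, Lemma 14.4). Apart from an atom at zero, the pair $\{-a,b\}$ has mixing weight proportional to $(a+b)\nu(-da)\nu(db)$, which is measurable in $\nu$.

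By Assumption 3, we may therefore enlarge $W$ so that, given $\mathcal F=\sigma(Z,U,W)$, the $\varepsilon_k$ are independent, centered and supported on $\{-a_k,b_k\}$. Their conditional variances are $a_kb_k$. Define

$$\bar\varepsilon_k=\varepsilon_k1\{\max(a_k,b_k)\le T\},\qquad \Delta=E\|\varepsilon-\bar\varepsilon\|^2 .$$

The support point of larger modulus contributes at least half of the variance $a_kb_k$. Hence

$$\Delta\le2E(\|\varepsilon\|^2;\|\varepsilon\|>T). \tag{7}$$

*Step 2: the alternative.* Let $H_1,H_2$ be independent with the density of Huber (1964). This density is proportional to $e^{-x^2/2}$ for $|x|\le K$ and to $e^{K^2/2-K|x|}$ otherwise. It is symmetric, its logarithm is $K$-Lipschitz, and its $L^1$ distance from $\phi$ is at most $Ce^{-K^2/2}$.

With an independent uniform sign $s_0$, define

$$c_z=E\{\delta_1(\varepsilon_2-\bar\varepsilon_2)^2+\delta_2(\varepsilon_1-\bar\varepsilon_1)^2\mid Z=z\},\qquad F=s_0|c_Z|^{1/2}(1,\operatorname{sign}c_Z).$$

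We replace (6) by

$$\tilde R=G_\delta\xi+(H_1+\delta_1\bar\varepsilon_2,\ \varepsilon_2)+(\varepsilon_1,\ H_2+\delta_2\bar\varepsilon_1)+F+N''+N'''. \tag{8}$$

The two pairs in (8) are independent and centered given $\mathcal F$. Together with $F$, they contribute $E(\delta_1\varepsilon_2^2+\delta_2\varepsilon_1^2\mid Z)$ to the cross moment. This is constant by Assumption 1, so $\tilde R$ satisfies (2).

*Step 3: decomposition of each pair.* Condition on $\mathcal F$. Write the first pair as $(A,\varepsilon_2)$, and put $a=a_2$, $b=b_2$. If $\max(a,b)>T$ or $ab=0$, its coordinates are independent and centered, and we set $S'=0$.

Otherwise, let $f_b$ and $f_{-a}$ be the densities of $A$ given the two values of $\varepsilon_2$. Then

$$\mu(A):=E(\varepsilon_2\mid A)=ab\,\frac{f_b(A)-f_{-a}(A)}{af_b(A)+bf_{-a}(A)}.$$

We have $|\log(f_b/f_{-a})|\le K\bar\delta(a+b)\le1/T\le1$. Consequently,

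$$|\mu(A)|\le ab\,\frac{e^{K\bar\delta(a+b)}-1}{a+b}\le\lambda:=2K\bar\delta ab=\frac{ab}{T^2}\le\min(1,a,b).$$

Now generate the pair in a different order:

1. Draw $A$.
2. Draw a sign $s$ with mean $\mu(A)/\lambda$.
3. Given $s$, draw $\varepsilon_2\in\{-a,b\}$ with mean $s\lambda$, independently of $A$.

The last two draws are possible by the preceding display. They give $E(\varepsilon_2\mid A)=\mu(A)$. A law on two points is determined by its mean, so the joint law of the pair is correct.

Since $E\mu(A)=0$, the sign $s$ is uniform. Also $EA=0$ and $E\{A\mu(A)\}=\delta_1ab$. Hence, given $s$, the pair has independent coordinates with mean

$$S'=s\Big(\frac{\delta_1}{2K\bar\delta},\ \lambda\Big).$$

Thus $S'\in[-1,1]^2$ and $E(\|S'\|\mid Z)\le1/(2K)+CK\bar\delta$. Treat the second pair in the same way, with independent randomness, to obtain $S''$.

*Step 4: admissibility.* Put $S=G_\delta\xi+S'+S''+F$. Then $\tilde R=S+e+N'''$, where $e$ is balanced given $\mathcal F$ and the signs, and hence given $(Z,S)$. The vector $S$ is uniformly bounded. It satisfies (2) because $\tilde R$ does. Moreover,

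$$E(\|S-G_\delta\xi\|\mid Z)\le K^{-1}+CK\bar\delta+C\bar\delta^{1/2}.$$

For large $K$ and small $K|\delta|$, Lemma 2 shows that $\tilde R$ is admissible. Restore the independent remainder, rescale the coordinates, and use the parameters (4). This defines $Q$. Under both $P$ and $Q$, the data are the same function of $Z$ and the transformed disturbance.

*Step 5: distance.* We pass from (6) to (8) by three changes. We bound each one conditionally, using the convexity of $d_H^2$ and the fact that adding a common independent variable cannot increase it.

- Truncating the terms multiplied by $\delta_1,\delta_2$ shifts the mean of $N'$. The expected Kullback–Leibler divergence is at most $\bar\delta^2\Delta/2$.
- Replacing $N'$ by $(H_1,H_2)$ costs at most $Ce^{-K^2/2}$ in $L^1$.
- Given $Z=z$, the chi-squared divergence of $F+N''$ from $N''$ is $\cosh(2c_z)-1\le C\bar\delta^2\Delta^2\le C\bar\delta^2\Delta$.

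Each of these quantities dominates $d_H^2$. The triangle inequality and (7) give (5).

Finally, $(H_1,H_2)$ can be coupled with $N'$ so that their difference tends to zero in $L^\alpha$ as $K\to\infty$. The other changes also vanish in $L^\alpha$, since $\delta\to0$. This proves the statement about moments. ∎

*Proof of Corollary 1.* Take $K=2(\log n)^{1/2}$ and $\delta=2r_n/(1-\beta_1\beta_2)$. By (4), $|\beta_1(\delta)-\beta_1|\ge r_n$ for large $n$. Since $P$ is interior, the resulting models $Q_n$ eventually lie in $\mathcal M$. By (5) and Markov's inequality,

$$n\,d_H^2(P,Q_n)\le Cn\,\delta^{(\alpha+2)/2}K^{(\alpha-2)/2}+C/n=O(1/\log n).$$

Under an exponential moment, take $r_n=c(\log n)^{-5/2}$. The threshold for $\|\varepsilon\|$ in (5) is then an arbitrarily large multiple of $\log n$ when $c$ is small, so $d_H^2(P,Q_n)=O(n^{-2})$.

In both cases the total variation distance between the product laws tends to zero. As in Low (1997), an honest interval then contains both $\beta_1(P)$ and $\beta_1(Q_n)$ with $P^n$-probability at least $1-2\tau-o(1)$. ∎

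### S4 Proof of Theorem 3

It suffices to bound the difference between the effects of $P$ and those of any $Q\in\mathcal M$ with $d_{\mathcal A}(P,Q)\le h=2h_n$. The constants below do not depend on $Q$. Write $P_\pm,Q_\pm$ for the laws given $Z=\pm1$.

Let $x$ be the disturbance computed from the data with the parameters of $P$. With $g_1,g_2$ as in (3), put

$$y=x_1+g_1x_2,\qquad u=x_2+g_2x_1.$$

If the true effects are close enough to zero, then $|g_k|\le b_0+\vartheta=1-2\vartheta$.

After rescaling by bounded factors, the disturbances of $Q$ are $R_1'=y+m_1(Z)$ and $R_2'=u+m_2(Z)$, with $E_Q\|R'\|^\alpha\le C$. Each event $\{Z=z,|y|\le C\}$ has probability bounded below under $P$, and hence under $Q$. It follows that $|m_1|\le C$ and $E_Q|y|^\alpha\le C$.

Let $T=\rho^k$ be the largest power of $\rho$ not exceeding $h^{-2/(\alpha+2)}$. Since $\alpha>2$,

$$h^2\le h^{2-2/\alpha}\le T^{-\alpha},\qquad hT^{1-\alpha/2}\le T^{-\alpha}. \tag{9}$$

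Define $f=1\{T\le u\le2T\}-1\{\vartheta T\le u<T\}$.

*Step 1: the model makes $E_{Q_+}(yf)$ small.* Let $\xi_1'$ be the confounding term in $R_1'$. Given $Z$, $f$ is a function of $R_2'$, so balance gives $E_{Q_+}(R_1'f)=E_{Q_+}(\xi_1'f)$. The law of $\xi_1'$ is the same in both groups. Jensen's inequality therefore gives, for all $t>0$,

$$|E_{Q_+}(R_1'f)|\le t\,Q_+(u\ge\vartheta T)+E_{Q_-}(|R_1'|-t)_+ .$$

Under $P_-$, the variable $y$ is Gaussian with bounded variance. Choose $t=C\{\log(1/h)\}^{1/2}$ so that $P_-(|R_1'|>t)\le h^2$. Then $Q_-(|R_1'|>t)\le Ch^2$, and Hölder's inequality bounds the last term by $Ch^{2-2/\alpha}$. Also $Q_+(u\ge\vartheta T)\le C(T^{-\alpha}+h^2)$. By (9),

$$|E_{Q_+}(yf)|\le CtT^{-\alpha}. \tag{10}$$

*Step 2: transfer to $P$.* Let $A$ be either strip in the definition of $f$. For $v>0$, Markov's inequality gives $P_+(A,\pm y>v)\le C\max(T,v)^{-\alpha/2\cdot2}$. Therefore

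$$|(Q_+-P_+)(A,\pm y>v)|\le C\min\big\{h\max(T,v)^{-\alpha/2}+h^2,\ v^{-\alpha}\big\}.$$

Integrate the first bound over $v\le h^{-2/\alpha}$ and the second over larger $v$. By (9),

$$|E_{Q_+}(yf)-E_{P_+}(yf)|\le C(hT^{1-\alpha/2}+h^{2-2/\alpha})\le CT^{-\alpha}. \tag{11}$$

*Step 3: evaluation under $P_+$.* Given $W=\rho^j$ and the signs, $u$ is Gaussian with mean $\rho^j(s_2+g_2s_1)$ and variance $1+g_2^2$. The mean has modulus at most $\vartheta T/2$ if $j<k$, and at least $8T$ if $j>k$. It is negative if $j=k$ and $s_2=-1$. By the Cauchy–Schwarz inequality, these cases together contribute $O(e^{-cT^2})$ to $E_{P_+}(yf)$.

If $j=k$ and $s_2=1$, the mean lies in $[2\vartheta T,(2-2\vartheta)T]$. The conditional mean of $f$ is then $s_1p+O(e^{-cT^2})$, where

$$p=2\Phi\{g_2T(1+g_2^2)^{-1/2}\}-1$$

and $\Phi$ is the standard normal distribution function. In this case $y$ equals $T(s_1+g_1)$ plus a centered Gaussian variable of bounded variance. Summing over $s_1$ cancels the term in $g_1$, and we obtain

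$$E_{P_+}(yf)=\tfrac14\operatorname{pr}(W=T)\{2Tp+O(1)\}.$$

Now $|p|\ge c\min(1,|g_2|T)$ and $\operatorname{pr}(W=T)\ge ck^{-2}T^{-\alpha}$. With (10) and (11), this gives

$$\min(T,|g_2|T^2)\le Ctk^2\le C(\log n)^{5/2}.$$

Since $T$ is of order $(n/\log n)^{1/(\alpha+2)}$, we conclude that $|g_2|\le Cn^{-2/(\alpha+2)}(\log n)^3$ for large $n$. The same argument with the coordinates exchanged bounds $g_1$. Finally, (3) gives $|\beta_j-\beta_j'|\le2|g_j|$ for $j=1,2$. ∎

### S5 Proof of Theorem 4

*Step 1: admissible perturbations.* Let $f_z$ be bounded and compactly supported. Suppose that $\int f_z=0$, that $\int rf_z=0$, and that $\int r_1r_2f_z$ does not depend on $z$. We show that the densities $p_z+tf_z$ are admissible for small $|t|$.

Rescale so that the supports lie in $\mathcal Q=[-1,1]^2$ and $\operatorname{pr}\{\xi(U)\in\mathcal Q\}>0$. On a set of values of $U$ with positive probability, $\xi(U)\in\mathcal Q$ and the error density is at least some $c>0$ on $[-2,2]^2$ for all $z$. Remove this constant piece. What remains is balanced, and its mass given $U$ does not depend on $z$.

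The removed part of the law of $R$ is common to all $z$, and has density at least some $c'>0$ on $\mathcal Q$. Set $c'1_{\mathcal Q}$ aside and assign the rest to the confounder, with zero errors. It remains to represent $c'1_{\mathcal Q}+tf_z$.

For bounded $g$ on $[-1,1]$, put $m_j(g)=\frac12\int x^jg$. For $s=\pm1$, define

$$T_sg(x)=\tfrac12\big[g(x)+s\{6m_1(g)+m_0(g)x/2\}\big].$$

These operators are bounded in the supremum norm. Direct calculation gives

$$T_+g+T_-g=g,\qquad \int(x-s/6)\,T_sg=0,\qquad m_0(T_sg)=\tfrac12m_0(g)+3s\,m_1(g),\qquad T_s1\ge\tfrac14 .$$

Apply $T_{s_1}$ in the first coordinate and $T_{s_2}$ in the second. The two operations commute. For small $|t|$, they split $c'1_{\mathcal Q}+tf_z$ into four nonnegative pieces, each balanced about its point $(s_1,s_2)/6$. The masses depend only on the integrals against $1,r_1,r_2,r_1r_2$, and so not on $z$. The label $(s_1,s_2)$ serves as the confounder.

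*Step 2: the path.* Move $(\beta,\pi)$ in direction $v$ with $p_z$ fixed. This transforms the data affinely, so by Assumption 4 the path is differentiable in quadratic mean. Let $\dot\ell_0$ be its score. Differentiating (2) gives

$$E(\dot\ell_0\psi\mid Z)=-\Gamma v-(0,0,v_\gamma)^{\mathrm T}.$$

Put $\dot\ell_*=-v^{\mathrm T}\Gamma^{\mathrm T}\Omega^{-1}\psi$, whose variance is $v^{\mathrm T}\mathcal Iv$. Then $b=\dot\ell_*-\dot\ell_0$ satisfies

$$E(b\mid Z)=0,\qquad E(bR\mid Z)=0,\qquad E(bR_1R_2\mid Z)=v_\gamma .$$

Bounded compactly supported functions are dense in $L^2(p_z)$, and remain dense under finitely many continuous linear constraints. Choose such functions $\tilde b_z$ that are close to $b$ and satisfy the same constraints.

By Step 1, the densities $p_z(1+t\tilde b_z)$ are admissible. Combined with the movement of $(\beta,\pi)$, they give a path with parameters $\theta+tv$ and score $\dot\ell_0+\tilde b$. This score is arbitrarily close to $\dot\ell_*$ in $L^2$, which proves the first assertion.

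*Step 3: consequences.* Apply the convolution theorem (van der Vaart, 1998, Chapter 8) along these paths. A regular estimator of $a^{\mathrm T}\theta$ has asymptotic variance at least $(a^{\mathrm T}v)^2/(v^{\mathrm T}\mathcal Iv+\eta)$. Taking $v=\mathcal I^{-1}a$ and letting $\eta\to0$ proves (i).

For (ii), let $v$ be the tangent to (4), with $\gamma$ moving accordingly. Since (2) holds along this curve, $\Gamma v=0$. Also $v_{\beta_1}=-(1-\beta_1\beta_2)\ne0$. At $t=An^{-1/2}/|v_{\beta_1}|$, the limiting total variation distance between the product laws is $O(A\sqrt\eta)$. Argue as in Corollary 1 and let $\eta\to0$. ∎

## References

Bacchiocchi, E., Bastianin, A., Kitagawa, T., and Mirto, E. (2024). Partially identified heteroskedastic SVARs. Preprint.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27.

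Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 34.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.*, 16.

Gnecco, N., Meinshausen, N., Peters, J., and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Ann. Statist.*, 49.

Guo, Z., Kang, H., Cai, T. T., and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B*, 80.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, 35.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edition. Springer.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78.

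Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.*, 30.

Lewbel, A., Schennach, S. M., and Zhang, L. (2024). Identification of a triangular two equation system without instruments. *J. Bus. Econom. Statist.*, 42.

Li, W., Duan, R., and Li, S. (2024). Discovery and inference of possibly bi-directional causal relationships with invalid instrumental variables. arXiv:2407.11646.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.*, 25.

Mesters, G., Ribot, Á., Seigal, A., and Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.

Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.

Ribot, Á., Seigal, A., and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

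Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.*, 85.

Rothenhäusler, D., Heinze, C., Peters, J., and Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. arXiv:1506.02494.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36.

Tchetgen Tchetgen, E., Sun, B., and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statist. Sci.*, 36.

Tramontano, D., Drton, M., and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zou, J., Li, W., and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.
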